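# An infeasible interior-point method below the square-root bound for linear programs with bounded solutions and noisy right-hand sides and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized infeasible interior-point method for linear optimization with $n$ variables. After a starting phase, each iteration takes one full Newton step, and there are no centering steps. Suppose the problem has a nondegenerate optimal basis with an averaged condition measure at most $\chi\le n^{1/10}$. With high probability, the method then finds the exact optimum by solving $\tilde O(\chi^{9/22}n^{5/11})$ linear systems of the usual form $ADA^T$. We also prove that Gaussian noise of size $\sigma$ in the right-hand side and the cost gives $\chi=O((\zeta/\sigma)\log n)$, up to any fixed failure probability, whenever the optimal primal variables and dual slacks are at most $\zeta$, where $\zeta\geq\sigma$. The constraint matrix is arbitrary and is not perturbed. Hence $\tilde O(n^{5/11})$ linear systems suffice when $\zeta/\sigma$ is polylogarithmic in $n$.

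**Keywords** Linear optimization · Infeasible interior-point method · Full-Newton step · Smoothed analysis · Leverage scores

**Mathematics Subject Classification (2010)** 90C05 · 90C51

## 1 Introduction

The work of an interior-point method (IPM) for linear optimization (LO) is usually measured by the number of linear systems it solves. Roos [13] introduced an infeasible IPM (IIPM) with full Newton steps and an $O(n\log(n/\epsilon))$ bound, and later removed its centering steps [14]. Kheirfam and Haghighi [7] obtained a bound of the same order for a direction given by a trigonometric kernel function. Their proof needs the barrier update $\theta=1/(22n)$, whereas their experiments succeed with $\theta=0.2$. This raises the question of how much faster such a method can be on typical data.

The benchmark is the factor $\sqrt n$ of Renegar [12], which is also available without a feasible start [19]. Lee and Sidford [8] replaced $n$ by the rank of the constraint matrix, up to logarithms. This gives no gain when the rank and the nullity are both proportional to $n$. Smaller exponents are known for special problems such as unit-capacity flows [4, 11]. Very recently, Jiang, Kyng and Zöcklein [6] solved dense problems in matrix multiplication time. Their method has few outer iterations, but each solves a nonlinear equation by a long sequence of coordinate steps.

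The probabilistic analyses in [2, 5, 16, 18] replace the input length by a logarithm. They keep a factor of at least $\sqrt n$, and they use a dense random constraint matrix. Spielman and Teng [16] conjectured that the smoothed number of iterations is smaller than their square-root bound. We prove a statement of this kind for large noise, without perturbing the matrix. We know of no published bound with an exponent below $1/2$ in this setting.

We work with the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. As in [7, 13, 14], a number $\zeta$ with $\|x^*+s^*\|_\infty\le\zeta$ for an optimal solution is given. We write $\mathrm{sv}_k$ for the $k$th largest singular value, taken as zero beyond the rank.

**Definition 1** Let $\chi\ge1$. The pair (P), (D) is *$(\zeta,\chi)$-regular* if it has an optimal basis $B$, with complement $N$, such that $z^*:=x^*+s^*$ and $T:=A_B^{-1}A_N$ satisfy

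$$0<z_i^*\le\zeta\ \ \text{for all } i,\qquad \frac1n\sum_{i=1}^n\frac{\zeta}{z_i^*}\le\chi,\qquad \mathrm{sv}_k(T)\le\frac{\chi n}{k}\ \ \text{for all }k.\tag{1}$$

Even for bounded $\chi$, an entry of $z^*$ may be of order $\zeta/n$, and $\|T\|$ may be of order $n$.

A *solve* is the solution of one linear system with matrix $ADA^T$, where $D$ is nonnegative and diagonal. Each solve is accompanied by $O(1)$ products with $A$ and $A^T$ and by $O(n)$ scalar operations. We use exact real arithmetic, including roots of cubics and Gaussian sampling. Throughout, $n$ exceeds an absolute constant. We prove two results.

- A $(\zeta,\chi)$-regular pair with $\chi\le n^{1/10}$ is solved exactly with $\tilde O(\chi^{9/22}n^{5/11})$ solves, with probability at least $1-1/n$ (Theorem 1).
- Let $A,\bar b,\bar c$ be arbitrary, $b=\bar b+\sigma Ah_1$ and $c=\bar c+\sigma h_2$, with $h_1,h_2$ independent standard Gaussian vectors and $\sigma\le\zeta$. Suppose $\chi=8\zeta\log n/(\sigma\delta)\le n^{1/10}$. Except with probability $\delta$, the bound $\|x^*+s^*\|_\infty\le\zeta$ implies $(\zeta,\chi)$-regularity, so the first result applies (Theorem 2).

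As in [7], the main iteration is a single full step along a modified direction. Our modification uses infeasibility as a resource. We damp the few coordinates that could block a long step, and we absorb the resulting error into the residuals.

Several ingredients come from earlier work. Leverage scores were used to control IPM steps in [8], and we estimate them as in [15]. Changing the instance on congested coordinates is an idea from [4, 11]. Dynamic regularization of the Newton system appears in [1]. Our starting phase is a contracted Peaceman–Rachford iteration [10]; compare the splitting method of [9] and the fixed-point equation of [6].

Section 2 describes the method, and Section 3 collects technical results. Section 4 proves the complexity bound. Section 5 treats randomly perturbed problems, and Section 6 concludes.

Products, quotients and scalar functions of vectors are taken componentwise. The all-one vector is $e$, the positive part is $[\,\cdot\,]_+$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log n$.

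## 2 Infeasible full-Newton step IPM

In Sections 2–4 the pair is $(\zeta,\chi)$-regular with $\chi\le n^{1/10}$. Dividing $b$ and $c$ by $\zeta$, we assume $\zeta=1$. Put

$$\ell=\log n,\quad K=\Big(\frac{n}{\chi^9\ell^4}\Big)^{1/11},\quad \eta=\frac1{K\chi},\quad \lambda=\frac{c_0\eta^3}{\ell^2},\quad \tau=10^{-4},\quad \bar\theta=\frac\tau4\sqrt{\frac Kn}.$$

The small absolute constant $c_0\in(0,1)$ is fixed in Section 4.4, and the constants $C$ do not depend on it. Let $\mu_0$ be the largest power of $4$ not exceeding $\lambda^3/K$. For large $n$ we have

$$4\le K\le n,\qquad \chi\lambda n\ge1,\qquad \mu_0\ge n^{-2},\qquad K\mu_0\le\lambda^3\le\lambda\le\eta^2/2.\tag{2}$$

### 2.1 The perturbed problem

Along with $(x,y,s)$ we keep two shift vectors $p,q$ such that

$$A(x-p)=b,\qquad A^Ty+s-q=c,\qquad x,s>0,\qquad p,q\ge0.\tag{3}$$

The perturbed problems of [7, 13] correspond to $p=\nu(e-x^*)$ and $q=\nu(e-s^*)$. Here individual shifts are also allowed to grow.

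With $z:=x+s$, we replace the centering equation $xs=\mu e$ by

$$xs=\mu\,w(z),\qquad\text{where}\quad w(z):=\frac{z+K\eta}{z+\eta}.\tag{4}$$

A coordinate thus receives weight about $K$ when both $x_i$ and $s_i$ are small. We write

$$g:=xs-\mu w(z),\qquad d:=[-g]_+ .$$

Only the deficit $d$ will be corrected.

### 2.2 The starting phase

This phase has one stage for each $\mu=1,\frac14,\frac1{16},\dots,\mu_0$. Each stage uses a positive diagonal matrix $D$. In the first stage $D=I$. In later stages, $D_{ii}^2$ is the point of $[\sqrt\mu,1/\sqrt\mu]$ nearest to $\sqrt{x_i/s_i}$, where $(x,s)$ is the output of the preceding stage.

Let $\Pi$ be the orthogonal projection onto the row space of $AD$, and put

$$R=2\Pi-I,\qquad \xi=DA^T(AD^2A^T)^{-1}b-(I-\Pi)Dc.$$

For each $u\in\mathbb R^n$ there is a unique positive pair $(x,s)$ that satisfies (4) and $D^{-1}x-Ds=u$. Indeed, as $x_i$ and $s_i$ increase along this line, their product rises from $0$ to $\infty$ while $w(z_i)$ decreases. Each coordinate is found from a cubic. Define $f(u):=D^{-1}x+Ds$.

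Starting from $u=0$, the stage repeatedly replaces $u$ by

$$u^{\rm new}=2\xi-(1-\gamma)Rf(u),\qquad \gamma=\sqrt\mu/56.\tag{5}$$

It stops at the first $u$ with $\|u-u^{\rm new}\|\le\gamma\sqrt\mu$. It returns the pair $(x,s)$ belonging to this $u$, together with

$$p=D\hat p,\qquad q=D^{-1}\hat p,\qquad\text{where}\quad \hat p=\tfrac12\big(\gamma f(u)+R(u-u^{\rm new})\big).\tag{6}$$

### 2.3 New search directions

Let $L:=\{i: x_is_i<K\mu/4\}$ be the set of *light* coordinates. For $i\in L$ with $x_i\ge s_i$, define the leverage score

$$\pi_i:=\max\Big\{\frac{s_i}{z_i}v_i^2:\ Av=0,\ \sum_j\frac{s_j}{z_j}v_j^2\le1\Big\}.\tag{7}$$

For $i\in L$ with $x_i<s_i$, define $\pi_i$ in the same way, with $x$ in place of $s$ and with $v$ in the row space of $A$.

Each $\pi_i$ is a diagonal entry of one of two orthogonal projections $Q$, and each projection can be applied with one solve. For a standard Gaussian vector $h$, the entry $(Qh)_i$ is normal with mean zero and variance $\pi_i$. Let $\tilde\pi_i$ be $3/2$ times the mean of $O(\ell)$ independent samples of $(Qh)_i^2$. By the chi-square tail bound, with probability at least $1-n^{-3}$,

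$$\pi_i\le\tilde\pi_i\le2\pi_i\qquad\text{for all } i\in L.\tag{8}$$

We define the set $S$ of *damped* coordinates and a vector $\kappa\ge0$ by

$$S:=\{i\in L: K\mu\tilde\pi_i>x_is_i\},\qquad \kappa_i:=\begin{cases}-\mu w'(z_i),& i\notin S,\\ K\mu/z_i,& i\in S.\end{cases}$$

The search direction solves

$$\begin{aligned}A\Delta x&=-\theta Ap,\\ A^T\Delta y+\Delta s&=-\theta q,\\ (s+\kappa)\Delta x+(x+\kappa)\Delta s&=(1-\theta)d-\theta xs.\end{aligned}\tag{9}$$

The direction is affine in $\theta$, so two solves give it for all $\theta$. We measure its size by

$$E:=\sum_iE_i,\qquad E_i:=\frac{s_i+\kappa_i}{x_i+\kappa_i}\Delta x_i^2+\frac{x_i+\kappa_i}{s_i+\kappa_i}\Delta s_i^2 .$$

We take the largest $\theta\in[0,\bar\theta]$ for which

$$E\le4\tau^2K\mu.\tag{10}$$

Let $x^\circ=x+\Delta x$, $s^\circ=s+\Delta s$, $z^\circ=x^\circ+s^\circ$ and $\mu^+=(1-\theta)\mu$. The damped coordinates are then lifted by

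$$t_i:=\frac{[\mu^+w(z_i^\circ)-x_i^\circ s_i^\circ]_+}{z_i^\circ}\quad(i\in S),\qquad t_i:=0\quad(i\notin S).$$

The new iterate is

$$x^+=x^\circ+t,\quad y^+=y+\Delta y,\quad s^+=s^\circ+t,\quad p^+=(1-\theta)p+t,\quad q^+=(1-\theta)q+t.\tag{11}$$

### 2.4 The algorithm

> **Input:** $A,b,c$ and the bounds $\zeta,\chi$.
>
> Scale to $\zeta=1$, run the starting phase, and set $\mu:=\mu_0$.
>
> **while** $\mu>n^{-5}$ **do**
>
> 1. Compute $\tilde\pi$, $S$ and $\kappa$.
> 2. Solve (9) and choose $\theta$ by (10).
> 3. Apply (11) and set $\mu:=(1-\theta)\mu$.
>
> **Output:** the primal and dual basic solutions for the set $\{i:x_i>s_i\}$.

**Fig. 1** The algorithm

## 3 Technical results

**Lemma 1** *The function $w$ is decreasing, and $w(\eta)\ge K/2$. For $z>0$ and $h\ge-z/2$,*

$$1\le w(z)\le K,\qquad 0\le-zw'(z)\le w(z),\qquad w(z)-1\le\frac1{\chi z},$$

$$|w(z+h)-w(z)|\le\frac{2w(z)|h|}{z},\qquad |w(z+h)-w(z)-w'(z)h|\le\frac{2w(z)h^2}{z^2}.$$

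*Proof* We have $w(z)-1=(K-1)\eta/(z+\eta)$ and $w'(z)=-(w(z)-1)/(z+\eta)$. The two differences in the last line equal

$$-\frac{(w(z)-1)h}{z+\eta+h}\qquad\text{and}\qquad\frac{(w(z)-1)h^2}{(z+\eta)(z+\eta+h)}.$$

All the claims follow. □

The following invariant takes the place of the usual proximity condition.

**Definition 2** An iterate is *admissible* if it satisfies (3), $\mu\le\mu_0$, and

$$d\le\tau xs,\qquad e^Td\le\tau K\mu,\tag{12}$$

$$e^T[g]_+\le n\mu,\qquad p^Ts^*+q^Tx^*\le4n\mu,\qquad \|p\|,\|q\|\le\sqrt{n\mu}.\tag{13}$$

Note that (12) implies $xs\ge\mu w(z)/2$. We put $G:=x^Ts^*+s^Tx^*$.

**Lemma 2** *If (3) holds and $xs\ge\mu w(z)/2$, then*

$$q^Tx+p^Ts+\tfrac12G\le2n\mu+e^T[g]_++p^Ts^*+q^Tx^*+p^Tq.\tag{14}$$

*An admissible iterate satisfies*

$$q^Tx+p^Ts\le8n\mu,\qquad G\le16n\mu,\qquad x^Ts\le11n\mu.\tag{15}$$

*Proof* Write $w_i=w(z_i)$. Since $\min(x_i,s_i)\ge x_is_i/z_i$, we have $G\ge\frac\mu2\sum_iz_i^*w_i/z_i$. By Lemma 1 and the arithmetic-geometric mean inequality,

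$$w_i-1\le\sqrt{\frac{w_i}{\chi z_i}}\le\frac{z_i^*w_i}{4z_i}+\frac1{\chi z_i^*}.$$

Summing and using (1) gives $\mu\sum_iw_i\le2n\mu+G/2$. Therefore

$$x^Ts\le2n\mu+\tfrac12G+e^T[g]_+.\tag{16}$$

By (3), the vectors $x-p-x^*$ and $s-q-s^*$ are orthogonal, that is,

$$q^Tx+p^Ts+G=x^Ts+p^Ts^*+q^Tx^*+p^Tq.$$

Together with (16), this proves (14). For an admissible iterate the right-hand side of (14) is at most $8n\mu$. Now (15) follows from (14) and (16). □

The next lemma shows that few coordinates are damped. It is the only place where the singular values of $T$ are used.

**Lemma 3** *Put $r:=20\chi\lambda n$. At an admissible iterate, $z_i>\eta$ for all $i\in L$, and $\sum_{i\in L}\pi_i\le r$. If (8) holds, then*

$$|S|\le4Kr,\qquad \sum_{i\in S}z_i^{-2}\le8r/\eta^2.\tag{17}$$

*Proof* For $i\in L$ we have $w(z_i)\le2x_is_i/\mu<K/2$, so $z_i>\eta$.

Let $L_1=\{i\in L:x_i\ge s_i\}$ and $\Gamma=\lambda^2\eta^2/(K\mu)$. By (2), $\Gamma\ge2$. For $i\in L_1$,

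$$\frac{s_i}{z_i}\le\frac{2x_is_i}{z_i^2}\le\frac{K\mu}{\eta^2}=\frac{\lambda^2}\Gamma.\tag{18}$$

Consider $J=\{j\in N:z_j>\Gamma s_j\}$. For $j\in J$ we have $x_j\ge z_j/2\ge\Gamma s_j/2$. If $z_j\ge\eta$, then $x_j\ge\eta/2$. Otherwise $j\notin L$, and

$$x_j^2\ge\tfrac12\Gamma x_js_j\ge\tfrac18\Gamma K\mu=\tfrac18\lambda^2\eta^2 .$$

In both cases $x_j\ge\lambda\eta/3$. By (15), $\sum_{j\in J}z_j^*\le48n\mu/(\lambda\eta)$. The Cauchy–Schwarz inequality, (1) and (2) give

$$|J|^2\le\sum_{j\in J}z_j^*\sum_{j\in J}\frac1{z_j^*}\le\frac{48\chi^2n^2K\mu}{\lambda}\le48(\chi\lambda n)^2.$$

On the null space of $A$ consider the quadratic forms

$$Q_0(v)=\sum_{j=1}^n\frac{s_j}{z_j}v_j^2,\qquad Q_1(v)=\sum_{i\in L_1}\frac{s_i}{z_i}v_i^2 .$$

The eigenvalues of $Q_1$ relative to $Q_0$ lie in $[0,1]$, and their sum is $\sum_{i\in L_1}\pi_i$.

Every $v$ in this space has $v_B=-Tv_N$. Require that $v_J=0$ and that $v_N$ be orthogonal to the first $k-1$ right singular vectors of $T$. These are at most $|J|+k-1$ linear conditions. Under them, (18) and the definition of $J$ give

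$$Q_1(v)\le\frac{\lambda^2}\Gamma\big(1+\mathrm{sv}_k(T)^2\big)\|v_N\|^2\le\lambda^2\big(1+\mathrm{sv}_k(T)^2\big)Q_0(v).$$

By the min-max principle, the last factor in front of $Q_0(v)$ bounds the $(|J|+k)$th largest eigenvalue. Hence

$$\sum_{i\in L_1}\pi_i\le|J|+n\lambda^2+\sum_{k\ge1}\min\Big\{1,\Big(\frac{\chi\lambda n}{k}\Big)^2\Big\}\le(7+1+2)\chi\lambda n.$$

Vectors in the row space of $A$ satisfy $v_N=T^Tv_B$. The same argument therefore applies to $L\setminus L_1$ after exchanging $x$ with $s$ and $B$ with $N$. This proves $\sum_{i\in L}\pi_i\le r$.

Under (8), the definition of $S$ gives $\sum_{i\in S}x_is_i\le2K\mu r$, and so $\sum_{i\in S}w(z_i)\le4Kr$. This bounds $|S|$. The function $z^2w(z)$ is increasing by Lemma 1, so $z_i^{-2}\le2w(z_i)/(K\eta^2)$ on $S$. This gives the second bound in (17). □

## 4 Analysis of the algorithm

### 4.1 Cost of the starting phase

**Lemma 4** *The starting phase uses $O(\ell/\sqrt{\mu_0})$ solves. Its output satisfies (3) for some $y$, and*

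$$g=0,\qquad p^Ts^*+q^Tx^*\le3n\mu_0,\qquad \|p\|,\|q\|\le\tfrac34\sqrt{n\mu_0}.$$

*Proof* We show by induction that each stage has these properties for its own $\mu$, and that its output has $G\le6n\mu$.

Put $\hat z=D^{-1}x^*+Ds^*$. We first claim that

$$\|\hat z\|^2\le14n\sqrt\mu,\qquad\text{that is,}\qquad\gamma\|\hat z\|^2\le n\mu/4.\tag{19}$$

This is clear in the first stage. In a later stage, the preceding output has $xs\ge4\mu e$ and $G\le24n\mu$. For $i\in B$, since $x_i^*\le1$,

$$\hat z_i^2\le x_i^*\max\Big\{\sqrt{s_i/x_i},\sqrt\mu\Big\}\le\frac{x_i^*s_i}{2\sqrt\mu}+\sqrt\mu .$$

The symmetric bound holds on $N$, and summing gives (19).

Two positive solutions of (4) satisfy $(x_i-\tilde x_i)(s_i-\tilde s_i)\le0$, because $w$ is decreasing. This says that $f$ is 1-Lipschitz. Since $R$ is orthogonal, (5) is a contraction with factor $1-\gamma$.

We have $\xi=\Pi D^{-1}x^*-(I-\Pi)Ds^*$ and $f(u)^2=u^2+4xs$. So the first step has length at most $2\|\hat z\|+2\sqrt{Kn\mu}$. By (2), the stage ends after $O(\ell/\sqrt\mu)$ steps of one solve each. These counts form a geometric series over the stages.

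Write $f=f(u)$ for the final $u$. From (5) and (6), $\frac12(u+Rf)-R\hat p=\xi$. Equivalently,

$$\Pi(D^{-1}x-\hat p)-(I-\Pi)(Ds-\hat p)=\xi .$$

The two orthogonal components of this equation are the two equations in (3). Since $f\ge2\sqrt\mu\,e$, the stopping rule gives

$$\tfrac14\gamma f\le\hat p\le\tfrac34\gamma f .$$

In particular $p,q\ge0$. Also $g=0$ by construction. Now (14) yields

$$\tfrac14\gamma\|f\|^2+\tfrac12G\le2n\mu+\gamma\|f\|\|\hat z\|+\gamma^2\|f\|^2 .$$

Use $\|f\|\|\hat z\|\le\|f\|^2/16+4\|\hat z\|^2$, the bound $\gamma\le1/8$, and (19). We obtain

$$\tfrac1{16}\gamma\|f\|^2+\tfrac12G\le3n\mu.$$

Thus $G\le6n\mu$ and $\gamma\|f\|^2\le48n\mu$. Finally,

$$p^Ts^*+q^Tx^*=\hat p^T\hat z\le\tfrac34\sqrt{12}\,n\mu\le3n\mu,\qquad \|p\|^2,\|q\|^2\le\frac{\|\hat p\|^2}{\sqrt\mu}\le\frac{27}{56}n\mu\le\frac9{16}n\mu. \qquad\square$$

### 4.2 The value of θ

Call a step *long* if $\theta=\bar\theta$, and *short* otherwise. Put $Y:=q^T\Delta x+p^T\Delta s$.

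**Lemma 5** *At an admissible iterate, $\theta$ is well defined and positive. A short step has $Y\ge15n\mu\bar\theta$, and a long step has $Y\ge-17n\mu\bar\theta$.*

*Proof* By (9), $\Delta x+\theta p$ and $\Delta s+\theta q$ are orthogonal, so $-\Delta x^T\Delta s=\theta Y+\theta^2p^Tq$. Square the third equation of (9), divide by $(x+\kappa)(s+\kappa)$, and sum. This gives

$$E=E^0+2\theta Y+2\theta^2p^Tq,\qquad E^0:=\sum_i\frac{\big((1-\theta)d_i-\theta x_is_i\big)^2}{(x_i+\kappa_i)(s_i+\kappa_i)}.$$

For $0\le\theta\le\bar\theta$, the bounds (12), (13) and (15) imply

$$E^0\le\tau e^Td+\theta^2x^Ts\le2\tau^2K\mu,\qquad \theta^2p^Tq\le\tau^2K\mu/16 .$$

Hence (10) holds strictly at $\theta=0$, which proves the first claim.

In a short step (10) holds with equality, so $\theta Y\ge\frac{15}{16}\tau^2K\mu$. In a long step, $E\ge0$ gives $\bar\theta Y\ge-\frac{17}{16}\tau^2K\mu$. The result follows from $\tau^2K=16n\bar\theta^2$. □

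### 4.3 Effect of a full step

**Lemma 6** *Let the iterate be admissible, and let (8) hold. Then the new iterate satisfies (3) and (12). If $g^+$ denotes the new value of $g$, then*

$$e^T[g^+]_+\le(1-\theta)e^T[g]_++\frac{CK\mu\sqrt r}\eta,\qquad \|t\|_1\le\frac{CK\mu\sqrt r}\eta,\qquad \|t\|\le\frac{CK\mu}\eta.\tag{20}$$

*Proof* The equations in (3) and the signs of $p^+,q^+$ follow from (9) and (11), once we know that $z_i^\circ>0$ on $S$. Put $\Delta z=\Delta x+\Delta s$ and $g^\circ=x^\circ s^\circ-\mu^+w(z^\circ)$. The third equation of (9) and $g+d=[g]_+$ give

$$g^\circ=(1-\theta)[g]_++\varepsilon,\qquad \varepsilon:=\Delta x\Delta s-\kappa\Delta z-\mu^+\big(w(z^\circ)-w(z)\big).\tag{21}$$

*Coordinates outside $S$.* Let $\alpha_i=\Delta x_i/x_i$, $\beta_i=\Delta s_i/s_i$ and $M_i=\max\{|\alpha_i|,|\beta_i|\}$. By Lemma 1,

$$\kappa_i\le\mu w(z_i)/z_i\le2\min\{x_i,s_i\}.$$

It follows that

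$$x_is_iM_i^2\le3E_i.\tag{22}$$

We claim that $M_i\le14\tau$. For $i\notin L$ this follows from (22) and (10).

Let $i\in L\setminus S$. By symmetry assume $x_i\ge s_i$. The vector $v=\Delta x+\theta p$ satisfies $Av=0$. For every $j$, the ratio $s_j/z_j$ is at most $1$ and at most $(s_j+\kappa_j)/(x_j+\kappa_j)$. Hence

$$\Big(\sum_j\frac{s_j}{z_j}v_j^2\Big)^{1/2}\le\sqrt E+\theta\|p\|\le\tfrac94\tau\sqrt{K\mu}.$$

Since $i\notin S$, we have $\pi_i\le x_is_i/(K\mu)$. So (7) gives

$$v_i^2\le(\tfrac94\tau)^2x_iz_i\le2(\tfrac94\tau)^2x_i^2 .$$

Moreover, $\theta p_i\le\frac\tau4\sqrt{K\mu}\le\frac\tau4\eta\le\frac\tau2x_i$. Therefore $|\alpha_i|\le4\tau$. The third equation of (9) reads

$$\Big(1+\frac{\kappa_i}{s_i}\Big)\alpha_i+\Big(1+\frac{\kappa_i}{x_i}\Big)\beta_i=(1-\theta)\frac{d_i}{x_is_i}-\theta .$$

As $\theta\le\tau$, it gives $|\beta_i|\le14\tau$. This proves the claim.

In particular, $x_i^+$ and $s_i^+$ are positive, and $x_i^+s_i^+\ge x_is_i/2$. Since $\kappa_i=-\mu w'(z_i)$,

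$$\varepsilon_i=\Delta x_i\Delta s_i-\mu\big(w(z_i^\circ)-w(z_i)-w'(z_i)\Delta z_i\big)+\theta\mu\big(w(z_i^\circ)-w(z_i)\big).$$

Using $|\Delta z_i|\le M_iz_i$ and Lemma 1, we get

$$|\varepsilon_i|\le x_is_i(7M_i^2+2\theta^2)\le1400\tau^2x_is_i\le\tau x_i^+s_i^+ .$$

By (22), (10) and (15),

$$\sum_{i\notin S}|\varepsilon_i|\le21E+2\theta^2x^Ts\le86\tau^2K\mu\le\tau K\mu^+.\tag{23}$$

Here $g_i^+=g_i^\circ$, so (21) shows that the new deficit is at most $|\varepsilon_i|$.

*Coordinates in $S$.* Put $\rho_i=\sqrt{K\mu E_i}$, so that $E_i\le\rho_i\le K\mu$. By Lemma 3 and (2), $z_i^2\ge\eta^2\ge K\mu$. Both ratios in the definition of $E_i$ are therefore at most $1+z_i/\kappa_i\le2z_i^2/(K\mu)$. The Cauchy–Schwarz inequality gives

$$|\Delta z_i|\le2z_i\sqrt{E_i/(K\mu)}\le4\tau z_i .$$

In particular $z_i^\circ\ge z_i/2>0$. The three terms of $\varepsilon_i$ in (21) have absolute values at most $\rho_i$, $2\rho_i$ and $4\rho_i$. Hence

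$$|\varepsilon_i|\le7\rho_i,\qquad t_i=[-g_i^\circ]_+/z_i^\circ\le14\rho_i/z_i .$$

After the lift,

$$g_i^+=[g_i^\circ]_++t_i^2+\mu^+\big(w(z_i^\circ)-w(z_i^\circ+2t_i)\big)\ge0 .$$

So the new deficit is zero. Both $x_i^+s_i^+$ and $x_i^++s_i^+$ are positive, and hence $x_i^+,s_i^+>0$. This completes the proof of (3) and (12).

The last two terms of $g_i^+$ are at most $C\rho_iK\mu/z_i^2\le C\rho_i$. Thus $g_i^+\le(1-\theta)[g_i]_++C\rho_i$. By (10), $\sum_{i\in S}\rho_i^2\le(K\mu)^2$. With (17) this yields

$$\sum_{i\in S}\rho_i\le K\mu\sqrt{4Kr},\qquad \|t\|_1\le14K\mu\frac{\sqrt{8r}}\eta,\qquad \|t\|\le\frac{14K\mu}\eta .$$

Since $\sqrt K\le1/\eta$ and $r\ge1$, these bounds and (23) prove (20). □

### 4.4 Complexity analysis

**Theorem 1** *Let (P), (D) be $(\zeta,\chi)$-regular, where $\chi\le n^{1/10}$ and $n$ exceeds an absolute constant. With probability at least $1-1/n$ over its own random choices, the algorithm in Fig. 1 returns the exact optimal solution after*

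$$O\big(\chi^{9/22}\,n^{5/11}\,(\log n)^{24/11}\big)$$

*solves.*

*Proof* Put $\bar k=12\ell/\bar\theta$, which is at most $n$ for large $n$. With probability at least $1-1/n$, (8) holds in each of the first $\bar k$ iterations that are performed. Assume this event.

We show by induction that all iterates are admissible and that at most $\bar k$ iterations take place. The initial iterate is admissible by Lemma 4. Suppose that iterates $0,\dots,k$ are admissible and that iteration $k+1$ is performed.

*The number of steps.* Since $\mu>n^{-5}$, at most $5\ell/\bar\theta$ of the first $k$ steps were long. Consider

$$\Phi=(q^Tx+p^Ts)/\mu,$$

which lies in $[0,8n]$ by (15). Because $t,p,q\ge0$ and $x^+,s^+>0$, the update (11) gives $\Phi^+\ge\Phi+Y/\mu$. By Lemma 5,

$$15\cdot\#\{\text{short steps}\}\le17\cdot\#\{\text{long steps}\}+8/\bar\theta .$$

Consequently $k+1\le\bar k$.

*Admissibility.* By Lemma 6, only (13) remains to be checked. Recall that $t^Tz^*\le\|t\|_1$. By (20), each iteration increases $e^T[g]_+/\mu$ and $(p^Ts^*+q^Tx^*)/\mu$ by at most $CK\sqrt r/\eta$. The total increase is at most

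$$\bar k\,\frac{CK\sqrt r}\eta\le C\ell n\sqrt{\lambda/\eta^3}=C\sqrt{c_0}\,n.$$

Likewise, the total increase of $\|p\|/\mu$ and of $\|q\|/\mu$ is at most

$$\bar k\,\frac{CK}\eta\le\frac{C\ell\sqrt{K\mu_0}}{\eta}\sqrt{\frac n{\mu_0}}\le Cc_0\sqrt{\frac n{\mu_0}}.$$

Fix $c_0$ so small that these bounds are at most $n$ and $\frac14\sqrt{n/\mu_0}$, respectively. Adding the initial values from Lemma 4 and using $\mu\le\mu_0$, we obtain (13). This completes the induction.

*The output.* At termination $\mu\le n^{-5}$. By (1), $z_i^*\ge1/(\chi n)$ for all $i$. For $i\in B$, (15) gives $s_i\le16\chi n^2\mu$. For large $n$ it follows that $s_i^2<\mu/2\le x_is_i$, so $x_i>s_i$. In the same way $x_i<s_i$ on $N$. The algorithm therefore selects the optimal basis.

*The number of solves.* The starting phase uses $O(\ell/\sqrt{\mu_0})=O(\ell^4K^5\chi^{9/2})$ solves. The main phase uses $O(\ell\bar k)=O(\ell^2\sqrt{n/K})$ solves. With our choice of $K$, both are of the stated order. □

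## 5 Randomly perturbed problems

Let $A$ be any matrix of full row rank, let $\bar b$ and $\bar c$ be arbitrary, and let

$$b=\bar b+\sigma Ah_1,\qquad c=\bar c+\sigma h_2,\tag{24}$$

where $h_1,h_2$ are independent standard Gaussian vectors in $\mathbb R^n$. Equivalently, each of the bounds $x_i\ge0$ and $s_i\ge0$ is displaced independently by a normal variable with standard deviation $\sigma$.

The results below also hold if the entries of $b$ receive independent normal noise with standard deviation at least $\sigma\|A\|$. Such noise is distributed as the sum of $\sigma Ah_1$ and an independent vector, and we may condition on that vector.

In the next proof, the bound on small entries is an isolation argument in the spirit of [3, 16]. The bound on singular values plays the role of Wegner's estimate for random operators [17].

**Lemma 7** *Let $0<\sigma\le\zeta$ and $0<\delta<1$, and suppose that $\chi:=8\zeta\log n/(\sigma\delta)\le n^{1/10}$. Under (24), the probability that the pair has an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$ but is not $(\zeta,\chi)$-regular is at most $\delta$.*

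*Proof* Scale so that $\zeta=1$. Take $\Pi$, $R$ and $\xi$ as in Section 2.2 with $D=I$. Then $\xi$ is normal with some mean $\bar\xi$ and covariance $\sigma^2I$. Let $\varphi$ be its density, and define

$$F(u):=\Pi[u]_+-(I-\Pi)[-u]_+=\tfrac12(u+R|u|).$$

The vectors $x^*=[u]_+$ and $s^*=[-u]_+$ are optimal exactly when $F(u)=\xi$.

On the open orthant whose positive coordinates form the set $B$, the map $F$ is linear. Its matrix is $M=\Pi I_B+(I-\Pi)I_N$, where $I_B$ and $I_N$ are the coordinate projections. This matrix is nonsingular exactly when $B$ is a basis.

Let $\Omega$ be the union of the open orthants belonging to bases. The image under $F$ of the complement of $\Omega$ lies in finitely many proper subspaces. Also, $F$ is injective on $\Omega$, because a primal and dual nondegenerate optimal solution is unique. So, up to a null set, the event that an optimal solution with $\|x^*+s^*\|_\infty\le1$ exists is

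$$\mathcal A=\{\xi=F(u)\text{ for some }u\in\Omega\text{ with }\|u\|_\infty\le1\}.$$

On this event $z^*=|u|$.

*Small entries.* If $u\in\Omega$ and $u_i>0$, then $u+ae_i\in\Omega$ and $F(u+ae_i)=F(u)+a\Pi e_i$ for all $a>0$. By injectivity, the set $F(\{u\in\Omega:0<u_i\le\epsilon\})$ meets each line parallel to $\Pi e_i$ in a set of diameter at most $\epsilon$. (It is empty if $\Pi e_i=0$.) Its probability is therefore at most $\epsilon/(\sigma\sqrt{2\pi})$. For $u_i<0$, use the direction $(I-\Pi)e_i$. Together these give

$$\Pr(\mathcal A,\ z_i^*\le\epsilon)\le\epsilon/\sigma .$$

Put $\epsilon_0=\sigma\delta/(4n)$. Then $\Pr(\mathcal A,\ \min_iz_i^*\le\epsilon_0)\le\delta/4$, and

$$\mathbb E\Big[\frac{\mathbf 1\{\mathcal A,\ z_i^*>\epsilon_0\}}{z_i^*}\Big]\le1+\int_1^{1/\epsilon_0}\frac{da}{\sigma a}\le\frac{2\log n}\sigma .$$

By Markov's inequality, the probability that $\mathcal A$ occurs and the second condition in (1) fails is at most $\delta/2$.

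*Singular values.* For $0<a\le1$ define

$$F_a(u):=F(u)+a\big(u-F(u)\big)=\tfrac12\big((1+a)u+(1-a)R|u|\big).$$

This map is injective on $\mathbb R^n$, since $u\mapsto R|u|$ is 1-Lipschitz. On the orthant of a basis $B$, its matrix is $M+a(I-M)$.

Project the equation $Mv=(I-M)u$ onto the row space and the null space of $A$. This gives $v_B=Tu_N$ and $v_N=-T^Tu_B$. Hence

$$\frac{\det(M+a(I-M))}{\det M}=\det\begin{pmatrix}I&aT\\-aT^T&I\end{pmatrix}=\det(I+a^2T^TT).$$

Let $u$ denote the solution of $F(u)=\xi$ in $\Omega$. Changing variables first by $F$ and then by $F_a$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\det(I+a^2T^TT)\frac{\varphi(F_a(u))}{\varphi(\xi)}\Big]\le\int_\Omega\varphi(F_a(u))\,|\det F_a'(u)|\,du\le1.\tag{25}$$

Let $\mathcal A'$ be the part of $\mathcal A$ on which $\|\xi-\bar\xi\|\le2\sigma\sqrt n$. By Gaussian concentration, $\Pr(\mathcal A\setminus\mathcal A')\le e^{-n/2}\le\delta/4$.

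Fix $k\le n$ and take $a=\sigma k/n$. Since $u-F(u)=(I-\Pi)x^*-\Pi s^*$ has norm at most $\sqrt n$, we have $\|F_a(u)-\xi\|\le\sigma k/\sqrt n$. On $\mathcal A'$, the density ratio in (25) is therefore at least

$$\exp\big(-2k-k^2/(2n)\big)\ge\exp(-3k).$$

If $\mathrm{sv}_k(T)>\chi n/k$, the determinant in (25) exceeds $(\chi\sigma)^{2k}$. Hence

$$\Pr\big(\mathcal A',\ \mathrm{sv}_k(T)>\chi n/k\ \text{for some }k\big)\le\sum_{k\ge1}\Big(\frac{\exp(3)}{\chi^2\sigma^2}\Big)^k\le\frac\delta4 .$$

Adding the three bounds $\delta/2$, $\delta/4$ and $\delta/4$ completes the proof. □

Lemma 7 and Theorem 1 give the second main result.

**Theorem 2** *Let $A$ have full row rank, let $\bar b,\bar c$ be arbitrary, and let $b,c$ be given by (24). Assume that $n$ exceeds an absolute constant, $0<\sigma\le\zeta$, $0<\delta<1$, and*

$$\chi:=\frac{8\zeta\log n}{\sigma\delta}\le n^{1/10}.$$

*With probability at least $1-\delta-1/n$ the following holds. If (P) and (D) have optimal solutions with $\|x^*+s^*\|_\infty\le\zeta$, then the algorithm in Fig. 1 finds them exactly after*

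$$O\Big(\Big(\frac\zeta{\sigma\delta}\Big)^{9/22}n^{5/11}\log^3n\Big)$$

*solves.*

For sparse packing problems, the bound on the solution holds automatically with high probability.

**Corollary 1** *Fix an integer $\Delta\ge1$ and $\delta\in(0,1)$. Let $H$ be any 0–1 matrix with between $1$ and $\Delta$ ones in each row and each column. Let $n$, its total number of rows and columns, be sufficiently large. Let $b$ and $c$ be obtained from arbitrary vectors with entries in $[1,2]$ by adding independent centered normal noise with standard deviation $\sigma=1/(2\sqrt{\log n})$. With probability at least $1-\delta-3/n$, the problem*

$$\max\{c^Tx:Hx\le b,\ x\ge0\}$$

*is solved exactly with $O(n^{5/11}\log^3n)$ solves.*

*Proof* With probability at least $1-2/n$, all entries of $b$ and $c$ lie in $(0,3)$. The primal variables and their slacks are then at most $3$. An optimal dual variable is also at most $3$, since otherwise it could be decreased. So the dual slacks are at most $3\Delta$, and we may take $\zeta=3\Delta$.

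The standard form has $A=[H\ \ I]$, and $\|H\|\le\Delta$. Consider (24) with noise level $\sigma_0=\sigma/(2\Delta)$. It perturbs $b$ with covariance $\sigma_0^2(I+HH^T)$. Modulo the row space of $A$, which does not affect regularity, it perturbs the original costs with covariance $\sigma_0^2(I+H^TH)$.

Both covariances are at most $\sigma^2I$. After conditioning on the remaining noise, Lemma 7 applies with $\chi=O(\log^{3/2}n)$. The result follows from Theorem 1. □

## 6 Concluding remarks

We have shown that an infeasible method without centering steps can solve LO problems with polynomially fewer than $\sqrt n$ linear systems. The result needs the regularity condition (1) with $\chi\le n^{1/10}$. Gaussian noise in $b$ and $c$ supplies this condition for every constraint matrix, provided the optimal solution is not much larger than the noise, in the sense of Theorem 2.

The result does not improve the worst-case bound for general LO, and it does not settle the conjecture of [16] for small noise. The constants are large, and we make no claim about practical speed. We do not know whether the exponent $5/11$ is optimal, or whether noise in $c$ alone would suffice.
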